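# Oblivious and Adaptive Adversaries Have Different Minimax Exponents in Finite Partial Monitoring, and the Limits of Best-of-Both-Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the classification of finite partial monitoring, a game has a single minimax exponent, whether its outcomes are i.i.d., fixed in advance, or chosen adaptively. We show that this fails for Rustichini's regret, the benchmark under which every finite game is learnable. There is a finite game with minimax regret $\Theta(T^{6/11})$ against oblivious adversaries and $\Theta(T^{4/7})$ against adaptive ones, so the information ratio does not determine the oblivious rate. We find the largest possible gap for all games harder than $\sqrt T$. If the adaptive exponent is $2^s/(2^{s+1}-1)$, then the stochastic and oblivious exponents are at least $(4^s+2)/(2\cdot4^s+1)$. For every $s\ge2$, both ends of this range and infinitely many values between them occur. We also prove a trade-off that rules out simultaneous stochastic and adaptive minimax optimality in every such game where the two exponents differ. Finally, for ordinary regret against two designated actions, we give one finite game with minimax regret $O(1)$, $\Theta(\sqrt T)$ and $\Theta(T^{2/3})$ in the three regimes.

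## 1 Introduction

Partial monitoring is the basic model of online learning from indirect feedback. In each of $T$ rounds, the learner selects an action and the environment selects an outcome. The pair determines a loss, which stays hidden, and a signal, which the learner sees. The classification theorem states that the minimax regret of a finite game is $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ [4, 13]. The exponent is the same for stochastic, oblivious and adaptive environments.

Much of the later theory is organized around this single exponent. The information ratio and the decision–estimation coefficient compute it from a one-round problem [8, 12]. Best-of-Both-Worlds (BOBW) algorithms attain it while keeping their guarantees on i.i.d. data [6, 20]. For the $\Theta(T^{2/3})$ class, Tsuchiya and Ito [21] do this with Follow-the-Regularized-Leader (FTRL) and forced exploration, by matching the stability, penalty and bias terms of the regret bound.

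The classification offers no guarantee for games with linear regret. Rustichini's original benchmark [18] covers them too. It is the smallest loss that could be guaranteed with knowledge of the signal frequencies. Against it, every finite game has regret $O(T^{2/3})$ [10]. Lattimore [11] showed that an information ratio determines the exponent, and found a game with exponent $4/7$. His definition, however, charges the learner in each round for the worst outcome distribution consistent with the signals. The definition in [15, 18] charges the loss actually incurred. This leaves a basic question: *for the loss actually incurred, does a finite game still have one minimax exponent, and can one algorithm be optimal in all regimes?*

**Contributions.** We answer both questions in the negative and determine how large the difference can be. We attach to every game a *depth* $s\in\{1,2,\dots,\infty\}$ and write

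$$
\underline\rho_s=\frac{4^s+2}{2\cdot 4^s+1},\qquad \overline\rho_s=\frac{2^s}{2^{s+1}-1},\qquad \overline\rho_\infty=\frac12 .
$$

**Theorem 1** (informal version of Theorems 6 and 12 and Proposition 13). *A game of finite depth $s$ has adaptive exponent $\overline\rho_s$, and its stochastic and oblivious minimax regrets are $\Omega(T^{\underline\rho_s})$. For each $s\ge2$, the oblivious exponents of games of depth $s$ include $\underline\rho_s$, $\overline\rho_s$, and infinitely many values between them. Games of infinite depth have regret $\tilde O(\sqrt T)$.*

The faster rates come from the following mechanism. Suppose that exploring at rate $\gamma$ costs $\gamma|z|$ per round, where $z$ is itself observed only at rate $\gamma'$. The usual analysis gives a bias term of order $\gamma\sqrt{T/\gamma'}$. If the learner can also bet on the sign of $z$, then an edge of only $\gamma$ over random guessing pays for the exploration in expectation. We show that the mean output of FTRL has such an edge on every fixed sequence, long before the sign can be identified. The term drops to $\gamma^2\sqrt{T/\gamma'}$. An adaptive adversary removes this gain by accepting only the losing bets.

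**Theorem 2** (informal version of Theorem 8). *In a game of finite depth $s$, an algorithm with the optimal adaptive exponent has worst-case stochastic regret at least $T^{\overline\rho_s-o(1)}$. Hence no algorithm is minimax optimal in both regimes when their exponents differ.*

The phenomenon is not specific to Rustichini's benchmark.

**Theorem 3** (informal version of Theorem 14). *There is a finite game in which the minimax regret against two designated actions is $O(1)$, $\Theta(\sqrt T)$ and $\Theta(T^{2/3})$ in the stochastic, oblivious and adaptive regimes.*

To our knowledge, these are the first fixed finite games in which oblivious and adaptive adversaries lead to different exponents of $T$ for pseudo-regret. The adaptive exponent $\overline\rho_s$ serves as our point of comparison, and we derive it by the method of [11]. Table 1 summarizes the results.

**Table 1:** Minimax regret, up to constants. The first, second and fourth rows also omit logarithmic factors.

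| Games | Benchmark | Reference | Stochastic | Oblivious | Adaptive |
|---|---|---|---|---|---|
| Easy | best action | [4, 13] | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| Hard | best action | [4, 13] | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ |
| All | Rustichini | [10] | $\le T^{2/3}$ | $\le T^{2/3}$ | $\le T^{2/3}$ |
| Depth $s<\infty$ | Rustichini | **Thm. 6** | $\ge T^{\underline\rho_s}$ | $\ge T^{\underline\rho_s}$ | $T^{\overline\rho_s}$ |
| $\mathcal G_{s,0}$ | Rustichini | **Thm. 12** | $T^{\underline\rho_s}$ | $T^{\underline\rho_s}$ | $T^{\overline\rho_s}$ |
| $\mathcal G_{2,0}$ | Rustichini | **Thm. 12** | $T^{6/11}$ | $T^{6/11}$ | $T^{4/7}$ |
| $\mathcal H$ | two actions | **Thm. 14** | $\le 1$ | $\sqrt T$ | $T^{2/3}$ |

## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$, and let $\mathcal P_n$ be the set of distributions on $[n]$. The symbol $\lesssim$ hides constants that depend only on the game. The horizon $T$ is known to the learner and is larger than a game-dependent constant. We write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the chain rule for the KL divergence and the standard inequalities $H^2\le \mathrm{KL}(P\|Q)\le\sum (P-Q)^2/Q$ and $\mathrm{TV}^2\le \mathrm{KL}/2$.

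**Games and regret.** A game consists of a loss matrix $\mathcal L\in[0,1]^{k\times d}$ and a feedback matrix $\Phi\in\Sigma^{k\times d}$. In round $t$, the action $A_t\in[k]$ and the outcome $x_t\in[d]$ are chosen simultaneously, and the learner observes $\Phi_{A_tx_t}$. Our examples use other bounded loss ranges, which changes the regret only by a constant factor.

For $y\in\mathcal P_d$, let $S_a(y)=(S_{a\sigma}(y))_{\sigma\in\Sigma}$ be the law of the signal of action $a$. Write $y\sim y'$ if $S_a(y)=S_a(y')$ for all $a$. For $p\in\mathcal P_k$, define

$$
V(p,y)=\max_{y'\sim y}p^\top\mathcal Ly',\qquad V^*(y)=\min_{p}V(p,y),\qquad \Delta(p,y)=V(p,y)-V^*(y).
$$

By the minimax theorem, $V^*(y)$ is the value of a linear program whose right-hand side is $(S_a(y))_a$. Hence $V^*=\min_{j\in[m]}v_j$ for finitely many linear functions $v_j$ that are constant on equivalence classes. The *cell* $C_j=\{y:v_j(y)=V^*(y)\}$ is a polytope closed under $\sim$. Since $V(p,\cdot)$ is concave, $\Delta(p,\cdot)$ is nonnegative and concave on each cell. Also, $\Delta(\cdot,y)$ is convex and $1$-Lipschitz in total variation.

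Rustichini's (pseudo-)regret is

$$
\mathrm{Reg}_T=\max_{j\in[m]}\mathbb E\Big[\sum_{t=1}^T\big(\mathcal L_{A_tx_t}-v_j(x_t)\big)\Big],
$$

where an outcome is identified with its point mass. If $y\sim y'$ implies $\mathcal Ly=\mathcal Ly'$, this is the ordinary pseudo-regret.

**Stochastic, oblivious and adaptive regimes.** In the stochastic regime the outcomes are i.i.d. In the oblivious regime they form a fixed sequence. In the adaptive regime the law of $x_t$ may depend on past actions and outcomes. The worst-case regrets of an algorithm satisfy $R^{\rm sto}\le R^{\rm obl}\le R^{\rm ada}$. Their infima over algorithms are denoted by $\mathfrak R^{\rm sto}_T$, $\mathfrak R^{\rm obl}_T$ and $\mathfrak R^{\rm ada}_T$.

Let $p_t$ be the law of $A_t$ given the past actions and signals. Let $\mathbb P_y$ be the law of the learner's history under i.i.d. outcomes from $y$, and put $\pi(y)=\frac1T\mathbb E_y\sum_tp_t$.

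**Lemma 4.** *For every algorithm and every $y\in\mathcal P_d$,*

$$
T\,\Delta(\pi(y),y)\le R^{\rm sto}\qquad\text{and}\qquad \mathbb E_y\sum_{t=1}^T\Delta(p_t,y)\le R^{\rm ada}. \tag{1}
$$

*Proof.* Drawing each outcome from a distribution equivalent to $y$ changes neither the law of the history nor the benchmark. For the first bound, always use the maximizer in $V(\pi(y),y)$. For the second, use in round $t$ the maximizer in $V(p_t,y)$. ∎

The two left-hand sides in (1) differ by Jensen's inequality. This difference is the source of the gap between the regimes.## 3 Depth and the largest gap between regimes

### 3.1 Ladders

For a tuple $Y=(y_1,\dots,y_n)\in\mathcal P_d^n$, define

$$
W_a(Y)=\sum_i\big((\mathcal Ly_i)_a-V^*(y_i)\big),\quad
P_{a\sigma}(Y)=\sum_iS_{a\sigma}(y_i),\quad
D_{a\sigma}(Y)=\max_{i,i'}|S_{a\sigma}(y_i)-S_{a\sigma}(y_{i'})| .
$$

**Definition 5.** A *ladder of height $s$* is a sequence of tuples $Y^l=(y^l_1,\dots,y^l_n)$, $l=0,\dots,s$, of a common length $n$, with the following properties.

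- **(L1)** For each $i$, the points $y_i^0,\dots,y_i^s$ lie in a common cell.
- **(L2)** $W_a(Y^l)\ge0$ and $W_a(Y^s)>0$ for all $a$ and $l$.
- **(L3)** $D_{a\sigma}(Y^0)=0$ for all $(a,\sigma)$. If $D_{a\sigma}(Y^{l+1})>0$, then $W_a(Y^l)P_{a\sigma}(Y^0)+W_a(Y^0)P_{a\sigma}(Y^l)>0$.

The *depth* of a game is the least height of a ladder, or $\infty$ if there is none.

The hypotheses at level $l+1$ can be told apart only through actions that level $l$ makes costly, or through signals of costly actions that level $l$ makes possible. At the top level every action is costly. Height $0$ is impossible, because equivalent distributions share an optimal $p$.

### 3.2 Regret bounds for all finite games

**Theorem 6.** *Consider a finite game of depth $s$.*

*(a) If $s<\infty$, then $\mathfrak R^{\rm sto}_T\gtrsim T^{\underline\rho_s}$.*

*(b) We have $\mathfrak R^{\rm ada}_T\lesssim T^{\overline\rho_s}(\log T)^{1-\overline\rho_s}$. If $s<\infty$, then also $\mathfrak R^{\rm ada}_T\gtrsim T^{\overline\rho_s}$.*

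Part (a) is proved in Appendix B, and the upper bound of (b) in Appendix D. The lower bound of (b) is the case $R=R'$ of Theorem 8 below. Since $\underline\rho_1=\overline\rho_1=2/3$ and $\underline\rho_s>1/2$, a coarse classification survives the change of regime.

**Corollary 7.** *For every finite game, exactly one of the following holds in all three regimes at once: the minimax regret is $\tilde O(\sqrt T)$; it is $\Omega(T^{1/2+c})$ for some $c>0$ and $\tilde O(T^{4/7})$; or it is $\tilde\Theta(T^{2/3})$.*

## 4 Limits of best-of-both-worlds guarantees

Here BOBW refers to the worst case in each regime, as opposed to gap-dependent bounds.

**Theorem 8.** *Suppose that a game has a ladder of height $s$. If an algorithm has $R^{\rm sto}\le R$ and $R^{\rm ada}\le R'$, where $1\le R\le R'$, then*

$$
R^{\,1+2^{-s}}\,(R')^{\,1-2^{1-s}}\gtrsim T. \tag{2}
$$

**Corollary 9.** *In a game of finite depth $s$, every algorithm with $R^{\rm ada}\le T^{\overline\rho_s+o(1)}$ has $R^{\rm sto}\ge T^{\overline\rho_s-o(1)}$.*

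The proof, in Appendix C, uses $R$ and $R'$ only as bounds on the two left-hand sides of (1). This has two consequences. First, if $V(\cdot,y)$ is linear for every $y$, the two left-hand sides coincide and

$$
\mathfrak R^{\rm sto}_T\gtrsim T^{\overline\rho_s}. \tag{3}
$$

Second, the worst case of the regret used in [11] is at least both left-hand sides and at most $R^{\rm ada}$. At finite depth its exponent, which is the one given by the information ratio, is therefore $\overline\rho_s$.

## 5 Case study (1): Games with side bets

This section shows that Theorem 6(a) cannot be improved.

### 5.1 Problem setting

Fix $s\ge2$ and $r\ge0$. The game $\mathcal G_{s,r}$ has $M=r+s$ *markets*. An outcome gives each market $i$ three bits $b_i^+,b_i^-,w_i$, and we put $z_i=b_i^+-b_i^-$.

An action consists of *bets* $u\in\{-1,0,1\}^M$ and at most one *probe* $(i,\pm)$. The probe $(i,\pm)$ returns $b_i^\pm$, and an action without a probe returns $0$. The bits $w_i$ are never observed. The *exposure* of action $a$ to market $i$ is

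$$
e_i(a)=\begin{cases}|u_{i+1}| & i\le r,\\ \mathbf 1[a\text{ probes market }i+1] & r<i<M,\\ 1/16 & i=M.\end{cases}
$$

The loss is

$$
\mathcal L_{ax}=\mathbf 1[a\text{ probes a market }i\le r+1]+\sum_{i=1}^M\Big(-2|z_i|+w_i\big(e_i(a)|z_i|-u_iz_i\big)\Big). \tag{4}
$$

For example, $\mathcal G_{2,0}$ has 45 actions, 64 outcomes and two signals.

The benchmark is $V^*(y)=-2\sum_i|\mathbb E_yz_i|$. Indeed, for $h\in\{\pm1\}^M$, the action with $u=h$ and no probe loses at most $v_h=-2\sum_ih_iz_i$. Conversely, every $y$ is equivalent to a distribution with $w=0$ and $\mathbb E|z_i|=|\mathbb Ez_i|$, obtained by coupling $b_i^+$ and $b_i^-$ monotonically.

The regret against $v_h$ in round $t$ is thus the probing cost plus $\sum_ig_{ti}$, where

$$
g_{ti}=0\ \text{ if }z_{ti}=0,\qquad g_{ti}=w_{ti}\big(e_i(A_t)-h_iu_{ti}\big)\le2\ \text{ if }z_{ti}=h_i,\qquad g_{ti}\le-2\ \text{ if }z_{ti}=-h_i. \tag{5}
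$$

### 5.2 Algorithm and regret bounds

**Algorithm 1: FTRL with forced exploration and random activation.** The inputs are activation probabilities $\theta_i$, stakes $\alpha_i$ and exploration rates $\gamma_i$, all in $(0,1]$, with $\sum_i\gamma_i\le1$ and $\gamma_iT\ge1$.

1. Before round 1, activate each market $i$ independently with probability $\theta_i$. Set $X_{1i}=0$ and $\beta_i=4\sqrt{\gamma_iT}$.
2. In round $t$, compute $q_{ti}=\arg\max_{q\in[-1,1]}\{qX_{ti}-\beta_iq^2/2\}$. Bet $u_{ti}=\operatorname{sign}(q_{ti})$ with probability $\alpha_i|q_{ti}|$, and $u_{ti}=0$ otherwise.
3. Independently, select each probe $(i,\pm)$ of an active market with probability $\gamma_i/2$, and no probe with the remaining probability.
4. After the probe $(i,\pm)$, set $X_{t+1,i}=X_{ti}\pm b_{ti}^\pm$. Leave the other scores unchanged.

The key property is that the mean FTRL output has exactly the right sign, even when the drift is far below the noise level.

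**Lemma 10.** *Fix an outcome sequence and suppose that $Z=h_i\sum_{\tau<t}z_{\tau i}\ge0$. Then*

$$
\mathbb E[h_iq_{ti}\mid i\text{ is active}]\ge\tfrac1{16}\min\big\{Z\sqrt{\gamma_i/T},\,1\big\}.
$$

**Lemma 11.** *Algorithm 1 has the following guarantees for each market $i$.*

*(a) In the oblivious regime, if $\alpha_i=1$ and $\mathbb E\,e_i(A_t)\le\varepsilon_i\le\theta_i/16$ for all $t$, then*

$$
\mathbb E\sum_tg_{ti}\le 1+\frac{16\,\varepsilon_i^2}{\theta_i}\sqrt{T/\gamma_i}.
$$

*(b) In the adaptive regime, if all markets are active and the conditional mean of $e_i(A_t)$ given the past never exceeds $\alpha_i$, then $\mathbb E\sum_tg_{ti}\le5\alpha_i\sqrt{T/\gamma_i}$.*

The first bound is quadratic in the exposure, and the second is linear. Matching these terms with the probing cost, in the spirit of [21], gives the exact orders.

**Theorem 12.** *Let $\lambda=1+\dfrac{4^{s-1}-1}{1-4^{-r-1}}$ and $\rho_{s,r}=\dfrac{\lambda+1}{2\lambda+1}$. The game $\mathcal G_{s,r}$ has depth $s$, and*

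$$
\mathfrak R_T^{\rm sto}=\Theta(T^{\rho_{s,r}}),\qquad \mathfrak R_T^{\rm obl}=\Theta(T^{\rho_{s,r}}),\qquad \mathfrak R_T^{\rm ada}=\Theta(T^{\overline\rho_s}).
$$

As $r$ grows, $\lambda$ decreases from $(4^s-1)/3$ toward $4^{s-1}>2^s-1$. Therefore

$$
\underline\rho_s=\rho_{s,0}<\rho_{s,1}<\rho_{s,2}<\dots<\overline\rho_s .
$$

For instance, the single adaptive exponent $4/7$ is compatible with the oblivious exponents $6/11,\ 26/47,\dots$, which accumulate at $5/9$.

The other end of the range is attained as well, and the trade-off (2) can be tight.

**Proposition 13.** *(a) For each $s\ge2$, some game of depth $s$ has minimax regret $\Theta(T^{\overline\rho_s})$ in all three regimes.*

*(b) In $\mathcal G_{2,0}$, for every $R\in[T^{5/9},T^{4/7}]$, one algorithm has $R^{\rm obl}\lesssim R$ and $R^{\rm ada}\lesssim T^2R^{-5/2}$, matching (2).*

The proofs for this section are in Appendix E.

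## 6 Case study (2): Regret against two designated actions

### 6.1 Problem setting

The game $\mathcal H$ has an *idle* outcome, on which every action loses $0$ and returns a special idle signal. Its other outcomes, called *active*, are the tuples $(h,c,b^+,b^-)$ with $h\in\{\pm1\}$, $c\in\{2,4\}$, $b^\pm\in\{0,1\}$ and $z=b^+-b^-\in\{0,h\}$. On an active outcome, the actions behave as follows.

- An ordinary action places a bet $u\in\{-1,0,1\}$ and may probe one of $b^+$ and $b^-$. It loses $\mathbf 1[\text{probe}]+|z|-chu$. It returns the probed bit, or $0$ if there is no probe.
- The designated action $B_j$, for $j\in\{\pm1\}$, loses $13\cdot\mathbf 1[h\ne j]$ and returns $0$.

In this section the regret is $\max_{j}\mathbb E\sum_t(\mathcal L_{A_tx_t}-\mathcal L_{B_jx_t})$.

### 6.2 Regret bounds

**Theorem 14.** *In $\mathcal H$,*

$$
\mathfrak R_T^{\rm sto}\le2,\qquad \mathfrak R_T^{\rm obl}=\Theta(\sqrt T),\qquad \mathfrak R_T^{\rm ada}=\Theta(T^{2/3}).
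$$

*Moreover, every algorithm satisfies $\max\{R^{\rm sto},1\}\cdot R^{\rm obl}\gtrsim T$.*

The proof is in Appendix F.

## 7 Conclusion and future work

Once the benchmark is not the best of all actions, the minimax exponent of a finite game depends on the regime. Under Rustichini's regret, the $\tilde O(\sqrt T)$ and $\tilde\Theta(T^{2/3})$ classes are the same in all regimes. Every adaptive class between them splits into infinitely many oblivious classes, and we determined the extreme ones exactly. At finite depth, any polynomial gain over the adaptive rate costs polynomially more regret against adaptive adversaries.

We have not found a formula for the oblivious exponent of each individual game of depth at least two, and we do not compare the regimes at infinite depth. We also do not know whether the stochastic and oblivious exponents always agree under Rustichini's regret. All of our upper bounds concern expected regret.

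## A Additional related work

**Best-of-both-worlds algorithms.** This line of work began with [5]. Impossibility results are known for best-arm identification [1]. They are also known for combining logarithmic stochastic regret with small expected regret in hindsight against adaptive adversaries [2]. Theorem 8 instead concerns pseudo-regret and polynomial rates in both regimes.

**Partial monitoring and adversary models.** The classification of [4] was extended to degenerate games in [14]. Oblivious and adaptive adversaries are known to differ by a factor depending on the number of labels in bandit classification [7]. Our separations keep the game fixed and let only $T$ grow.

**Origins of the techniques.** The closest work is [11]. Its $4/7$ example introduced exploration whose cost is itself hard to learn, which our games iterate. The stopping time in Appendix C and the logarithmic potential in Appendix D also follow [11], and the passage to a Bayesian problem follows [13]. The polytopes in Appendix D are a form of facial reduction, and depth plays the role of the singularity degree [19]. Random activation resembles randomized debiasing [17]. The adversary in Appendix F that tracks the learner's posterior uses a standard device from games with incomplete information [3].

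## B Proof of the stochastic lower bound (Theorem 6(a))

Fix a ladder of height $s$ and weights $1=\delta_0\ge\delta_1\ge\dots\ge\delta_s>0$. Hidden constants may depend on the ladder but not on the weights. Put $\Lambda=\sum_l\delta_l\in[1,s+1]$ and define the hybrid distributions

$$
\nu_i^l=\frac1\Lambda\Big(\sum_{l'\le l}\delta_{l'}y_i^{l'}+\sum_{l'>l}\delta_{l'}y_1^{l'}\Big).
$$

The point $\nu=\nu_1^l$ does not depend on $l$. Write $W(p,Y)=\sum_ap_aW_a(Y)$, so that

$$
W(p,Y)\le\sum_i\Delta(p,y_i). \tag{6}
$$

**Lemma 15.** *For all $a$, $i$ and $l$,*

$$
\mathrm{KL}\big(S_a(\nu)\,\|\,S_a(\nu_i^l)\big)\lesssim\sum_{l'<l}\delta_{l'+1}^2\Big(W_a(Y^{l'})+\frac{W_a(Y^0)}{\delta_{l'}}\Big).
$$

*Proof.* The divergence is at most $\sum_\sigma(S_{a\sigma}(\nu)-S_{a\sigma}(\nu_i^l))^2/S_{a\sigma}(\nu_i^l)$. Consider a term with nonzero numerator, and let $l'+1\le l$ be the first level at which $D_{a\sigma}$ is positive. The numerator is $O(\delta_{l'+1}^2)$.

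At each level up to $l'$, all members of the tuple have the same value of $S_{a\sigma}$. By (L3), one of two cases holds. Either $W_a(Y^{l'})\gtrsim1$ and the denominator is $\gtrsim1$, or $W_a(Y^0)\gtrsim1$ and the denominator is $\gtrsim\delta_{l'}$. Both give the claim. ∎

**Lemma 16.** *For all $p$, $i$ and $l$, we have $\Delta(p,\nu_i^s)\gtrsim\delta_l\Delta(p,y_i^l)$. There is also $c_0>0$ such that, if $l<s$ and $\delta_{l+1}\le c_0\delta_l$, then $\Delta(p,\nu_i^l)\gtrsim\delta_l\Delta(p,y_i^l)$.*

*Proof.* The first claim follows from (L1), since $\Delta(p,\cdot)$ is concave and nonnegative on cells.

For the second, obtain $\omega$ from $\nu_i^l$ by replacing each $y_1^{l'}$ with $l'>l$ by $y_i^l$. Then $\|\omega-\nu_i^l\|\lesssim\delta_{l+1}$. Let $f$ be a coordinate function or a difference of two of the $v_j$, and suppose that $f\ge0$ at $y_i^0,\dots,y_i^l$. Either $f$ vanishes at all these points, or $f(\omega)\gtrsim\delta_l$. In the latter case, taking $c_0$ small ensures that $f(\nu_i^l)\ge f(\omega)/2>0$.

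Let $C_j$ be the cell from (L1), and let $C_{j'}$ contain $\nu_i^l$. The function $f=v_{j'}-v_j$ is nonpositive at $\nu_i^l$, so it falls in the first case. Hence $y_i^0,\dots,y_i^l\in C_{j'}$. Now apply the two cases to each inequality $f\ge0$ that defines $C_{j'}$. Each holds at $2\nu_i^l-\omega$, so this point also lies in $C_{j'}$. Concavity gives

$$
\Delta(p,\nu_i^l)\ge\tfrac12\Delta(p,\omega)\ge\frac{\delta_l}{2\Lambda}\Delta(p,y_i^l). \qquad ∎
$$

Let $R\ge R^{\rm sto}$. Apply (6) with $p=\pi(\nu)$, use the Lipschitz property to replace $\pi(\nu)$ by $\pi(\nu_i^l)$ in the $i$-th term, and then use Lemmas 16 and 4. Whenever $l=s$ or $\delta_{l+1}\le c_0\delta_l$, this gives

$$
W(\pi(\nu),Y^l)\lesssim\frac R{T\delta_l}+\sum_i\mathrm{TV}(\mathbb P_\nu,\mathbb P_{\nu_i^l}). \tag{7}
$$

*Proof of Theorem 6(a).* Take $R=\max\{R^{\rm sto},1\}\le T$. Set $\xi=R/T^2$ and $\delta_l=\xi^{(1-4^{-l})/3}$. Then $\delta_{l+1}^4=\xi\delta_l$, and $\delta_{l+1}/\delta_l=\xi^{4^{-l-1}}\le c_0$ for large $T$.

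Let $N_l=T\,W(\pi(\nu),Y^l)$. We show by induction that $N_l\lesssim R/\delta_l$. The chain rule, Lemma 15 and the induction hypothesis give

$$
T^2\,\mathrm{TV}(\mathbb P_\nu,\mathbb P_{\nu_i^l})^2
\lesssim T^2\sum_{l'<l}\delta_{l'+1}^2\Big(N_{l'}+\frac{N_0}{\delta_{l'}}\Big)
\lesssim\sum_{l'<l}\frac{T^2R\,\delta_{l'+1}^2}{\delta_{l'}}
=\sum_{l'<l}\frac{R^2}{\delta_{l'+1}^2}\lesssim\frac{R^2}{\delta_l^2}.
$$

For $l=0$ the sums are empty. Inequality (7) completes the induction step.

By (L2), $N_s\gtrsim T$. Thus $R\gtrsim T(R/T^2)^{(1-4^{-s})/3}$, which rearranges to $R\gtrsim T^{\underline\rho_s}$. ∎

## C Proof of the trade-off (Theorem 8)

Keep the notation of Appendix B. For a constant $c\in(0,1]$ to be chosen, set

$$
\delta_1=c/\sqrt R,\qquad \delta_{l+1}=c\sqrt{\delta_l/R'}\quad(l\ge1).
$$

These weights are nonincreasing, because $\delta_1\ge c^2/R'$ and $\delta_{l+1}$ is the geometric mean of $\delta_l$ and $c^2/R'$. Until $c$ is fixed, hidden constants do not depend on it.

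Write $\mathbb P_i=\mathbb P_{\nu_i^s}$ and define the nonnegative predictable variables

$$
G_{ti}=\sum_{l=1}^{s-1}\delta_{l+1}^2\Delta(p_t,y_i^l)+W(p_t,Y^0)\sum_{l=0}^{s-1}\frac{\delta_{l+1}^2}{\delta_l}.
$$

By Lemma 15 and (6), the conditional KL divergence in round $t$ from $\mathbb P_1$ to any $\mathbb P_{i'}$ is $O(\sum_iG_{ti})$.

Lemmas 16 and 4 give $\mathbb E_i\sum_t\Delta(p_t,y_i^l)\lesssim R'/\delta_l$. The members of $Y^0$ are equivalent, so the same lemmas give

$$
\mathbb E_i\sum_tW(p_t,Y^0)=T\,W(\pi(\nu_i^s),Y^0)\le nT\,\Delta(\pi(\nu_i^s),y_i^0)\lesssim R.
$$

Consequently $\mathbb E_i\sum_tG_{ti}\lesssim c^2$ for every $i$.

Let $\tau$ be the largest $t\in\{0,\dots,T\}$ with $\sum_{t'\le t}\sum_iG_{t'i}\le c$. It is a stopping time, by predictability. On the history up to $\tau$, the chain rule bounds the total variation distance between $\mathbb P_1$ and $\mathbb P_i$ by $O(\sqrt c)$.

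The event $\{\tau<T\}$ is covered by the events

$$
E_i=\Big\{\tau<T,\ \sum_{t\le\tau+1}G_{ti}>c/n\Big\},
$$

which are determined by that history. Markov's inequality gives $\mathbb P_i(E_i)\lesssim c$, so $\mathbb P_1(\tau<T)\lesssim\sqrt c$. It follows that $\mathrm{TV}(\mathbb P_1,\mathbb P_i)\lesssim\sqrt c$ on the full history.

Now (L2) and (7) with $l=s$ give $1\lesssim R/(T\delta_s)+\sqrt c$. Fixing $c$ small enough, we obtain

$$
R\gtrsim T\delta_s\gtrsim T\,R^{-2^{-s}}(R')^{-(1-2^{1-s})}. \qquad ∎
$$

## D Proof of the adaptive upper bound (Theorem 6(b))

We use Hoffman's bound [9]: for a fixed feasible system of linear equations and inequalities, the distance from a point to the solution set is at most a constant times its largest violation. Put $I_a(Y)=\sum_\sigma D_{a\sigma}(Y)^2/P_{a\sigma}(Y)$, with the conventions $0/0=0$ and $2^{-\infty}=0$.

**Lemma 17.** *In a game of depth $s$, for every $\beta\ge1$ and every tuple $Y$ of length at most $m$, there is $p\in\mathcal P_k$ with*

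$$
\sum_i\Delta(p,y_i)-\beta\sum_ap_aI_a(Y)\lesssim\beta^{-(1-2^{-s})}.
$$

*Proof.* By the minimax theorem, the minimum of the left side over $p$ equals the maximum of $\min_a\{W_a(Y')-\beta I_a(Y')\}$ over tuples with $y_i'\sim y_i$. Replace $Y$ by a maximizer. We may assume that this value is positive, so that

$$
W_a(Y)\ge0\quad\text{and}\quad\beta D_{a\sigma}(Y)^2\le W_a(Y)P_{a\sigma}(Y)\qquad\text{for all }(a,\sigma). \tag{8}
$$

It suffices to bound $\min_aW_a(Y)$.

Choose a product of cells containing $Y$. There are finitely many choices, so all constants below are uniform. On this product each $W_a$ is linear. Let $K$ be its subpolytope on which all $W_a\ge0$, and let $K_0\subseteq K$ be the polytope on which all $D_{a\sigma}$ vanish. If $K_0$ is empty, then $\max D_{a\sigma}\gtrsim1$ on $K$. In that case (8) forces $\beta\lesssim1$, and we are done.

Otherwise, given $K_l$, fix a point $Y^l$ in its relative interior and define

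$$
\mathcal E_l=\{(a,\sigma):W_a(Y^l)P_{a\sigma}(Y^0)+W_a(Y^0)P_{a\sigma}(Y^l)=0\},
$$

$$
K_{l+1}=\{Y'\in K:D_{a\sigma}(Y')=0\text{ for all }(a,\sigma)\in\mathcal E_l\}.
$$

A nonnegative linear function on $K_l$ that vanishes at $Y^l$ vanishes on all of $K_l$. By induction, the $K_l$ increase and the finite sets $\mathcal E_l$ decrease, so both sequences stabilize.

The sequence $Y^0,\dots,Y^l$ satisfies Definition 5, except possibly for the strict inequalities in (L2). For $l<s$ it is not a ladder, so some $W_a$ vanishes on $K_l$. Hence

$$
\min_aW_a(Y)\lesssim d_l:=\operatorname{dist}(Y,K_l)\qquad(l<s).
$$

By Hoffman's bound and (8), $d_0\lesssim\beta^{-1/2}$. For $(a,\sigma)\in\mathcal E_l$, either one of $W_a$ and $P_{a\sigma}$ vanishes on $K_l$, or both vanish on $K_0$. Thus $W_a(Y)P_{a\sigma}(Y)\lesssim d_l+d_0^2$. Hoffman's bound and (8) now give

$$
d_{l+1}\lesssim\sqrt{(d_l+1/\beta)/\beta}.
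$$

For finite $s$, induction yields $d_{s-1}\lesssim\beta^{-(1-2^{-s})}$. For $s=\infty$, take $l$ with $K_{l+1}=K_l$, which yields $d_l\lesssim1/\beta$. ∎

*Proof of the upper bound.* Consider the finite zero-sum game in which the adversary selects an index $j$ and a deterministic adaptive rule. By the minimax theorem, it suffices to bound the regret against a known distribution over these choices. Let $J$ be the random index.

Given the learner's history, let $q_{tj}$ be the posterior probability of $J=j$. Let $y_{tj}$ be the law of $x_t$ given the history and $J=j$. Let $Y_t$ consist of those $y_{tj}$ with $q_{tj}\ge1/T$, and play the distribution $p_t$ that Lemma 17 provides for $Y_t$. The conditional regret in round $t$ is at most

$$
\sum_jq_{tj}\Delta(p_t,y_{tj})\le \frac mT+\beta\sum_ap_{ta}I_a(Y_t)+O\big(\beta^{-(1-2^{-s})}\big).
$$

Given $A_t=a$, the signal has law $Q=\sum_jq_{tj}S_a(y_{tj})$. By Bayes' rule, the expected decrease of $\log(q_{tj}+1/T)$ is $\mathrm{KL}(Q\|Q_j)\ge0$, where

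$$
Q_j=\vartheta S_a(y_{tj})+(1-\vartheta)Q,\qquad \vartheta=\frac{q_{tj}}{q_{tj}+1/T}.
$$

If $q_{tj}\ge1/T$, then $\vartheta\ge1/2$, and $|\sqrt{Q_j}-\sqrt Q|\ge\frac14|\sqrt{S_a(y_{tj})}-\sqrt Q|$ pointwise. Using $(u-u')^2\le2(u+u')(\sqrt u-\sqrt{u'})^2$ and the triangle inequality, we get

$$
I_a(Y_t)\le4\sum_{j:\,q_{tj}\ge1/T}H^2(Q,S_a(y_{tj}))\le64\sum_j\mathrm{KL}(Q\|Q_j).
$$

Telescoping gives $\mathbb E\sum_t\sum_ap_{ta}I_a(Y_t)\le64m\log(T+1)$. The regret is therefore $O(\beta\log T+T\beta^{-(1-2^{-s})})$. Take $\beta=(T/\log T)^{\overline\rho_s}$. ∎

## E Proofs for games with side bets (Section 5)

### E.1 Proof of Lemma 10

Drop the index $i$, condition on activation, and assume $h=1$ by symmetry. The increments of the score are independent. An increment is symmetric when $z_\tau=0$, and has the law of $\pm\mathrm{Ber}(\gamma/2)$ when $z_\tau=\pm1$.

Pair each round with $z_\tau=-1$ with a distinct round with $z_\tau=1$. This writes $X_t=U+B$ with $U$ and $B$ independent. Here $U$ is symmetric with variance at most $\gamma T=\beta^2/16$, and $B\sim\mathrm{Bin}(Z,\gamma/2)$. Chebyshev's inequality gives $\Pr(|U|\le\beta/2)\ge3/4$.

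We have $q_t=f(X_t)$, where $f(x)$ is $x/\beta$ clipped to $[-1,1]$. Since $f$ is odd and nondecreasing,

$$
\mathbb Eq_t=\mathbb E[f(U+B)-f(U)]\ge\tfrac34\,\mathbb E\min\{B/\beta,1/2\}. \tag{9}
$$

Let $\mu=\gamma Z/2$. Suppose first that $\mu\le\beta/4$. Using $\min\{x,1/2\}\ge x-x^2/2$, $\mathbb EB^2\le\mu+\mu^2$ and $\beta\ge4$, the right side of (9) is at least

$$
\frac{3\mu}{4\beta}\Big(1-\frac{1+\mu}{2\beta}\Big)\ge\frac{\mu}{2\beta}=\frac{Z\sqrt{\gamma/T}}{16}.
$$

The right side of (9) increases with $Z$, and $\mu$ moves in steps of size at most $\beta/8$. If $\mu>\beta/4$, compare with a smaller $Z$ for which $\mu\in[\beta/8,\beta/4]$. This gives the bound $1/16$. ∎

### E.2 Proof of Lemma 11

(a) Drop the index $i$ and consider the deterministic walk $Z_t=h\sum_{\tau<t}z_\tau$. Call an up-step a *record* if it reaches a new maximum. There are at most as many non-record up-steps as down-steps. By (5), these two kinds of steps together contribute at most zero.

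The records start from distinct levels $Z\in\{0,1,2,\dots\}$. Because $w_t$ is fixed in advance, Lemma 10 bounds the expected contribution of the record at level $Z$ by

$$
\Big(\varepsilon-\frac\theta{16}\min\{Z\sqrt{\gamma/T},1\}\Big)_+ .
$$

This is at most $\varepsilon$, and it vanishes for $Z\ge16(\varepsilon/\theta)\sqrt{T/\gamma}$. Summing over $Z$ proves (a).

(b) By the three cases in (5), the mean of $g_t$ given the past and $x_t$ is at most $\alpha z_t(h-q_t)$. Let $\xi_t=X_{t+1}-X_t$. Its conditional mean is $\gamma z_t/2$, and its conditional second moment is at most $\gamma$. The standard bound for FTRL with a quadratic regularizer [16] is

$$
\sum_t\xi_t(h-q_t)\le\frac\beta2+\frac1{2\beta}\sum_t\xi_t^2 .
$$

Hence $\mathbb E\sum_tz_t(h-q_t)\le\beta/\gamma+T/\beta\le5\sqrt{T/\gamma}$. ∎

### E.3 Proof of Theorem 12

Let $y_0$ be the distribution in which $w=0$ and, independently for each market, $b_i^+=b_i^-$ is a fair bit. Let $y_{i,\pm}$ be the same distribution, except that $z_i=\pm1$ and $w_i=1$.

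**Adaptive regime and depth.** Take $Y^0=(y_0,y_0)$ and $Y^l=(y_{r+l,+},y_{r+l,-})$ for $l\in[s]$. Condition (L1) holds with the cells of $h=\pm(1,\dots,1)$. The bets cancel between the two signs, so

$$
W_a(Y^0)=2\cdot\mathbf 1[a\text{ probes a market }i\le r+1],\qquad W_a(Y^l)=W_a(Y^0)+2e_{r+l}(a).
$$

This gives (L2). Only probes of market $r+l+1$ separate $Y^{l+1}$. These actions have $W_a(Y^l)>0$, and both of their signals have positive probability under $y_0$. This gives (L3). By Theorem 8, $\mathfrak R_T^{\rm ada}\gtrsim T^{\overline\rho_s}$.

For the upper bound, let $\eta=T^{-1/(2^{s+1}-1)}$ and $\theta_i=1$. Set $\gamma_i=\eta^{2^{M-i+1}-1}$ for $i>r$, $\alpha_i=\gamma_{i+1}$ for $r<i<M$, and $\alpha_M=1$. Give the markets $i\le r$ the same parameters as market $r+1$. Lemma 11(b) applies to every market. Each of its bounds, and the probing cost, is $O(\sqrt{T/\eta})=O(T^{\overline\rho_s})$. By Theorem 8 no shorter ladder exists, so the depth is $s$.

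**Oblivious upper bound.** Now let $\eta=T^{-1/(2\lambda+1)}$, so that $T^{\rho_{s,r}}=T\eta^\lambda=\sqrt{T/\eta}$. Define

$$
\mu_i=\frac{(\lambda-1)(1-4^{-i})}3\quad(0\le i\le r+1),\qquad \mu_i=\frac{4^{M-i}-1}3\quad(r+1\le i\le M).
$$

The two formulas agree at $i=r+1$ by the choice of $\lambda$. They satisfy $4\mu_i=\lambda-1+\mu_{i-1}$ for $1\le i\le r+1$, and $4\mu_i=\mu_{i-1}-1$ for $i>r+1$. Take $\alpha_i=1$ and

$$
(\theta_i,\gamma_i)=(\eta^{\mu_{i-1}},\,\eta^{\lambda-\mu_{i-1}})\quad(i\le r+1),\qquad(\theta_i,\gamma_i)=(1,\,\eta^{\mu_{i-1}})\quad(i>r+1).
$$

These parameters are admissible for large $T$. The mean exposure is at most $\varepsilon_i=\eta^{\mu_i}=o(\theta_i)$ for $i<M$, and $\varepsilon_M=\theta_M/16$. The recursions for $\mu_i$ give the matching identity

$$
\frac{\eta^{2\mu_i}}{\theta_i}\sqrt{T/\gamma_i}=T\eta^\lambda\qquad\text{for all }i. \tag{10}
$$

The expected probing cost is $(r+1)T\eta^\lambda$. Lemma 11(a) therefore yields $R^{\rm obl}\lesssim T\eta^\lambda$.

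**Stochastic lower bound.** Keep these values of $\eta,\mu_i,\theta_i,\gamma_i$. Suppose that an arbitrary algorithm has $R^{\rm sto}\le\kappa T\eta^\lambda$ with $\kappa\in(0,1]$. We show that $\kappa\gtrsim1$.

Under $y_0$, let $\bar\varepsilon_i$, $\bar\theta_i$ and $\bar\gamma_i$ be the expected time averages of $e_i(A_t)$, of $|u_{ti}|$, and of the indicator of probing market $i$. The regret under $y_0$ equals the probing cost, so $\bar\gamma_i\le\eta^\lambda$ for $i\le r+1$.

Fix $i$ and choose the sign $h$ so that $\mathbb E_{y_0}\sum_thu_{ti}\le0$. Put

$$
F=\frac1T\sum_t\big(e_i(A_t)-hu_{ti}\big),\qquad y=(1-\delta)y_0+\delta y_{i,h},\qquad 0<\delta\le\tfrac12 .
$$

Then $|F|\le2$, $\mathbb E_{y_0}F\ge\bar\varepsilon_i$ and $\mathbb E_{y_0}F^2\le2(\bar\varepsilon_i+\bar\theta_i)$. The regret under $y$ is at least $T\delta\,\mathbb E_yF$. Only probes of market $i$ distinguish $y$ from $y_0$, so $H^2:=H^2(\mathbb P_{y_0},\mathbb P_y)\le T\bar\gamma_i\delta^2$.

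The identity $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$ and the Cauchy–Schwarz inequality give

$$
|\mathbb E_yF-\mathbb E_{y_0}F|\le2H\sqrt{\mathbb E_{y_0}F^2}+2H^2 .
$$

Absorbing the term $H\sqrt{\bar\varepsilon_i}$ by the AM–GM inequality, we obtain

$$
\bar\varepsilon_i\lesssim\frac{\kappa\eta^\lambda}\delta+\delta\sqrt{T\bar\theta_i\bar\gamma_i}+T\bar\gamma_i\delta^2. \tag{11}
$$

We prove $\bar\varepsilon_i\lesssim\sqrt\kappa\,\eta^{\mu_i}$ by induction on $i$. We always have $\bar\theta_i\le1$. Moreover, $\bar\theta_i=\bar\varepsilon_{i-1}$ for $2\le i\le r+1$, and $\bar\gamma_i=\bar\varepsilon_{i-1}$ for $i>r+1$. In all cases, including $i=1$, it follows that $\bar\theta_i\lesssim\theta_i$ and $\bar\gamma_i\lesssim\theta_i\gamma_i$.

Take $\delta=\sqrt\kappa\,\eta^{\lambda-\mu_i}$, which is at most $1/2$ for large $T$. By (10), $\theta_i\sqrt{T\gamma_i}=\eta^{2\mu_i-\lambda}$. The first two terms of (11) are then $O(\sqrt\kappa\,\eta^{\mu_i})$. The third is $O(\kappa\eta^{2\mu_i}/\theta_i)$, which is $O(\kappa\eta^{\mu_i})$ because $\eta^{\mu_i}\le\theta_i$. This completes the induction. At $i=M$ it gives $1/16\lesssim\sqrt\kappa$. ∎

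### E.4 Proof of Proposition 13

(a) In $\mathcal G_{s,0}$, replace the summand in (4) by $-2|z_i|+e_i(a)(|z_i|-u_iz_i)$. For fixed marginals of the bits, the loss of every action decreases in $\mathbb E|z_i|$. The monotone coupling is therefore worst for all actions at once. Thus $V(\cdot,y)$ is linear, and $V^*$ is unchanged. The ladder of Appendix E.3 has the same values $W_a$, so (3) gives the lower bound.

Run Algorithm 1 with the adaptive exploration rates and $\theta_i=\alpha_i=1$. The probe is independent of the bets. Hence the conditional regret of market $i$ is at most $\gamma_{i+1}z_{ti}(h_i-q_{ti})$, with the convention $\gamma_{s+1}=1/16$. The computations in Appendices E.2 and E.3 give $R^{\rm ada}\lesssim T^{\overline\rho_s}$, and the depth is again $s$.

(b) Always activate market 2, with stake $1$ and rate $\gamma_2=T/R^2$. Let $\theta=16\gamma_2$. With probability $\theta$, run market 1 with stake $1$ and rate $R/(T\theta)$. Otherwise, run it with stake $\gamma_2$ and rate $R/T$. The probing cost and the regret of market 2 are $O(R)$ in both regimes.

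In the adaptive regime, apply Lemma 11(b) to each mode. Market 1 contributes

$$
O\big(\gamma_2T/\sqrt R+\theta^{3/2}T/\sqrt R\big)=O(T^2R^{-5/2}).
$$

This bound also covers the $O(R)$ terms, since $R\le T^{4/7}$.

In the oblivious regime, Lemma 10 shows that the second mode adds a nonnegative amount to $\mathbb E[h_1u_{t1}]$ at every record. The proof of Lemma 11(a) therefore applies with the parameters of the first mode. Market 1 contributes $O(1+\gamma_2^{3/2}T/\sqrt R)=O(T^{5/2}R^{-7/2})$, which is $O(R)$ since $R\ge T^{5/9}$. ∎

## F Proof for two designated actions (Theorem 14)

All algorithms below leave their state unchanged after idle rounds. A *random probe* selects $b^+$ or $b^-$ uniformly and has value $+b^+$ or $-b^-$, respectively. Its mean is $z/2$.

For any two active outcomes $x,x'$ and any $j\in\{\pm1\}$,

$$
|z'|-\tfrac12chz'\le3\cdot\mathbf 1[h\ne j]+3\cdot\mathbf 1[h'\ne j]. \tag{12}
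$$

Indeed, the left side is at most $0$ if $h=h'$, and at most $3$ otherwise.

**Stochastic upper bound.** Make random probes with $u=0$ until the first active round. Afterwards, never probe, and always bet the value obtained in that round. The first active round costs at most $2$. For a later active round, apply (12) with $x'$ the probed outcome, which is an independent copy of the current one. The expected loss is at most $6\Pr(h\ne j\mid\text{active})$, which is at most that of $B_j$.

**Oblivious upper bound.** Make a random probe with probability $\gamma$ in each round. Bet the value of the latest probe made in an active round, initially $0$. Number the active rounds $1,\dots,n$. Then

$$
\mathbb Eu_t=\tfrac12\sum_{\tau<t}\omega_{t\tau}z_\tau,\qquad \omega_{t\tau}=\gamma(1-\gamma)^{t-1-\tau}.
$$

The rows of $\omega$ sum to at most $1$, and column $\tau$ sums to $1-(1-\gamma)^{n-\tau}$. By (12), the expected loss is at most

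$$
\gamma T+\frac1\gamma+\sum_{\tau<t}\omega_{t\tau}\Big(|z_\tau|-\tfrac12c_th_tz_\tau\Big)\le\gamma T+\frac1\gamma+6\sum_t\mathbf 1[h_t\ne j].
$$

With $\gamma=T^{-1/2}$, the regret is at most $2\sqrt T$.

**Oblivious lower bound and trade-off.** The two constant sequences $(h,2,0,0)$, $h=\pm1$, are stochastic and produce the same signals. Average the regret against $B_h$ over $h$. The bets cancel, so the expected number of probes on these sequences is at most $R=\max\{R^{\rm sto},1\}$.

Let $N=\lceil4R\rceil$. If $N>T$, the claim is immediate. Otherwise, form $N$ consecutive blocks of length $L=\lfloor T/N\rfloor$, and select a block and a sign $h$ uniformly. Play $(h,2,0,0)$ before the block, the outcome with $c=2$ and $z=h$ inside it, and the idle outcome after it. The action $B_h$ loses nothing.

The learner's mean loss before the block is nonnegative. With probability at least $3/4$, its run on the constant sequence makes no probe in the selected block. In that case it acts identically for both signs, and its mean loss in the block is at least $L$. Otherwise it loses at least $-L$ there. Hence $R^{\rm obl}\ge L/2\gtrsim T/R$. Since $R^{\rm sto}\le R^{\rm obl}$, this also gives $R^{\rm obl}\gtrsim\sqrt T$.

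**Adaptive lower bound.** Draw $h$ uniformly once, and let $\delta=T^{-1/3}\le1/2$. In an active round, set $z=h$ with probability $\delta$. Otherwise, let $b^+=b^-$ be a fair bit. Let $q_t(j)$ be the posterior probability of $h=j$ given the learner's history, which the adversary can compute.

While $q_t(1)\in[1/3,2/3]$, draw $c\in\{2,4\}$ with mean $6q_t(-h)$. Once the posterior leaves this interval, remain idle forever. This choice of $c$ makes $\mathbb E[ch\mid\text{history}]=0$. Hence an ordinary action has conditional loss $\delta+\mathbf 1[\text{probe}]$ in an active round, and a designated action has conditional loss at least $13/3$.

The martingale $q_t(1)$ starts at $1/2$. It moves only after probes in active rounds, and by at most $\delta$ each time. If it leaves the interval with probability $P$, the expected number of such probes is therefore at least $P/(36\delta^2)$. The mean regret against $B_h$ is at least

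$$
(1-P)\delta T+\frac P{36\delta^2}\ge\frac{T^{2/3}}{36}.
$$

**Adaptive upper bound.** Let $\gamma=T^{-1/3}$ and $\beta=T^{2/3}$. Make a random probe with probability $\gamma$. Let $\hat z$ be $2/\gamma$ times its value, or $0$ if there is no probe. Starting from $X=0$, bet $u=\operatorname{sign}(X)\mathbf 1[|X|\ge\beta]$, and add $\hat z-u$ to $X$ after each active round. This increment has conditional mean $z-u$ and second moment at most $7/\gamma$.

By symmetry it suffices to compare with $B_1$. Define $f$ by $f(0)=0$, with $f'=4$ on $(-\infty,-\beta]$, $f'=1$ on $[\beta,\infty)$, and $f'$ linear in between. Then

$$
|z|-chu-13\cdot\mathbf 1[h=-1]\le f'(X)(z-u).
$$

For $h=1$, this follows by checking the three values of $u$. For $h=-1$, the left side is at most $-8$ and the right side is at least $-8$. Since $f'$ is $\frac3{2\beta}$-Lipschitz and $f(X)\le4|X|$, the regret is at most

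$$
\gamma T+4\,\mathbb E|X_{T+1}|+O\Big(\frac T{\beta\gamma}\Big).
$$

Finally, $\psi(X)=(|X|-\beta)_+^2$ has a $2$-Lipschitz derivative and satisfies $\psi'(X)(z-u)\le0$. Thus $\mathbb E\psi(X_{T+1})\le7T/\gamma$, and $\mathbb E|X_{T+1}|\le\beta+\sqrt{7T/\gamma}$. Every term of the regret bound is $O(T^{2/3})$. ∎
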